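# Undecidability of Realization for Hidden Quantum Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for learning sequence distributions return a linear model whose parameters have no probabilistic meaning. Hidden quantum Markov models (HQMMs) are a large class of linear models, containing all hidden Markov models, that produce valid probabilities by construction. This paper concerns the completely positive realization problem of Monras and Winter: given a linear model of a process, determine whether some finite-dimensional HQMM generates the same process. Fanizza, Lumbreras and Winter showed that the answer can be no, and asked for criteria that can be checked from the linear model. We prove that the problem is undecidable, and hence that the required quantum memory has no computable bound. This holds even when the input is a 12-dimensional quantum model in every respect, except that one of its maps is positive without being completely positive. We also show that positive maps first generate non-quantum processes in dimension exactly three, and that depolarizing noise restores an exponential memory bound.

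## 1 Introduction

Many sequence models update a hidden vector by one linear map per observed symbol. With unconstrained maps they are called observable operator models, weighted automata, or quasi-realizations (Schützenberger, 1961; Jaeger, 2000). Such a model can be recovered from word probabilities by linear algebra, which is the basis of spectral learning (Hsu et al., 2012; Huang et al., 2016). However, it may assign negative values to some words, and whether it defines a distribution is undecidable (Denis and Esposito, 2004).

One would therefore like to convert a linear model into a form that is valid by construction. Hidden Markov models (HMMs) are one such form. Hidden quantum Markov models (Monras et al., 2011) are a strictly more expressive one: the hidden state is a density matrix and the updates are completely positive maps. They can be trained from data (Srinivasan et al., 2018; Adhikary et al., 2020), and they correspond to the locally purified tensor networks used in probabilistic modeling (Glasser et al., 2019; Adhikary et al., 2021).

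Monras and Winter (2016) asked which linear models have an equivalent HQMM, and called this the *completely positive realization problem*. They showed that the state space must contain an invariant semidefinite representable cone. They also gave a characterization by cones of maps, which does not provide an algorithm.

Fanizza et al. (2024) constructed the first stationary processes with a linear model and no HQMM. Their examples have a unique closed invariant cone, which is not semialgebraic. They left two questions. Are there criteria for quantum realizability that can be verified from the linear model? And how can a quantum realization be excluded when the invariant cone is not forced in this way?

**Contributions.** We show that no effective necessary and sufficient criterion exists. Call a model *positive* if it satisfies the definition of an HQMM with "completely positive" weakened to "positive". A positive model always defines a valid process, and it preserves the positive semidefinite cone itself.

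**Theorem 1.1** (Informal version of Theorem 3.1 and Corollary 3.9). *It is undecidable whether a positive model of dimension 12 has an equivalent HQMM. When one exists, its dimension is not bounded by any computable function of the input.*

The proof uses a test that excludes quantum realizations without reference to invariant cones, which addresses the second question. The same test shows where complete positivity begins to matter.

**Theorem 1.2** (Informal version of Theorem 4.1 and Proposition 4.2). *Every positive model of dimension 2 has an equivalent HQMM, and some positive model of dimension 3 has none. With depolarizing noise of rate $\eta$, a positive model of dimension $d$ has an equivalent HMM with at most $1+(9d/\eta)^d$ states.*

**Overview.** Consider the probability of a word $u_0a_1^{k_1}u_1\cdots a_s^{k_s}u_s$ as a function of the exponents. We show that if an HQMM exists, then the natural extension of this function to large *real* exponents is a sum of squares of analytic functions.

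We then build a process in which Choi's biquadratic form, which is not a sum of squares, appears at exponents given by the run of a counter machine. If the machine runs forever, the form appears at arbitrarily large exponents, so there is no HQMM. If it halts, the form is masked after all but finitely many histories, and those histories can be stored in extra states.

Several ingredients come from earlier work. Using a smooth semialgebraic choice and a local expansion to contradict a sum-of-squares identity is the method of Scheiderer (2018). Fawzi (2021) applied it to the Choi form to show that the set of separable states has no semidefinite representation. We apply it to powers of transition maps. Checking unary blocks by linear equations between counts at marker symbols is a familiar device in undecidability proofs; see, for example, Yang et al. (2026). Absorbing signed terms into a dominant mode is classical in positive realization (Soittola, 1976).

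The closest undecidability result we know is due to De las Cuevas et al. (2016). They prove that positivity of periodic matrix product operators at all sizes is undecidable, and infer that some have no translation-invariant purification. Our inputs are all valid by construction, and what is undecidable is the existence of the realization.

## 2 Preliminaries

### 2.1 Notation

Let $\Sigma$ be a finite alphabet. Given maps $(M_\sigma)_{\sigma\in\Sigma}$ and a word $w=\sigma_1\cdots\sigma_n$, we write $M_w=M_{\sigma_n}\cdots M_{\sigma_1}$. A *density matrix* is a positive semidefinite (PSD) complex matrix of trace 1.

For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. It bounds both the operator norm and the absolute value of the trace. An $n\times n$ PSD matrix $X$ satisfies $\|X\|\le n\operatorname{tr}X$.

### 2.2 Linear, Positive and Quantum Models

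A linear map on Hermitian matrices is *positive* if it preserves the PSD cone. It is *completely positive* (CP) if it has the form $X\mapsto\sum_jK_jXK_j^\dagger$. In dimension $D$, at most $D^2$ *Kraus operators* $K_j$ are needed. Positive maps into or out of a commutative matrix algebra are CP. A map defined on block-diagonal matrices is extended to all matrices by first erasing the off-diagonal blocks, which is a CP operation.

**Definition 2.1.** Let $f:\Sigma^*\to\mathbb R$.

- A *linear model* of $f$ consists of a vector $z$, linear maps $M_\sigma$ and a linear functional $\varphi$ on a finite-dimensional real space, with $f(w)=\varphi(M_wz)$.
- A *positive model* of dimension $d$ consists of a $d\times d$ density matrix $\rho$ and positive maps $\Lambda_\sigma$ whose sum preserves the trace. It generates the process $P(w)=\operatorname{tr}\Lambda_w\rho$. It is *stationary* if $\sum_\sigma\Lambda_\sigma\rho=\rho$.
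- An *HQMM* is a positive model whose maps are all CP. An *HMM* is an HQMM on diagonal matrices.
- A *CP representation* of $f$ consists of PSD matrices $\rho,\Omega$ and CP maps $\Psi_\sigma$ with $f(w)=\operatorname{tr}(\Omega\,\Psi_w\rho)$. No normalization is required.

Inputs to algorithms have rational entries. The realizations we ask about may have arbitrary complex entries and any finite dimension. We construct them with the following lemma.

**Lemma 2.2.** *Let $(\rho,\Lambda)$ be a positive model. Let $\hat\rho$ be a density matrix and $\Psi_\sigma$ be CP maps on a space of block-diagonal Hermitian matrices. Suppose a trace-preserving linear map $\Pi$ satisfies $\Pi\hat\rho=\rho$ and $\Pi\Psi_\sigma=\Lambda_\sigma\Pi$ for all $\sigma$. Then $(\hat\rho,\Psi)$ is an HQMM generating the same process.*

*Proof.* We have $\operatorname{tr}\Psi_wX=\operatorname{tr}\Lambda_w\Pi X$ for all $w$ and $X$. Summing over single letters shows that $\sum_\sigma\Psi_\sigma$ preserves the trace. Taking $X=\hat\rho$ shows that the processes agree. ∎

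### 2.3 The Choi Map

On $3\times3$ Hermitian matrices, define
$$\Phi(X)=\operatorname{diag}(2X_{11}+X_{22},\;2X_{22}+X_{33},\;2X_{33}+X_{11})-X.$$
For $x,y\in\mathbb R^3$, with indices taken modulo 3, define
$$F(x,y)=y^\top\Phi(xx^\top)\,y=\sum_i(2x_i^2+x_{i+1}^2)\,y_i^2-(x\cdot y)^2 .$$

**Lemma 2.3** (Choi, 1975; Choi and Lam, 1977). *The map $\Phi$ is positive, and $F$ is not a sum of squares of real polynomials.*

*Proof.* By linearity and continuity, it suffices to check positivity on $xx^\dagger$ with all $x_i\ne0$. Put $r_i=|x_{i+1}|^2/|x_i|^2$. Then $\Phi(xx^\dagger)\succeq0$ iff $\sum_i1/(2+r_i)\le1$. Since $r_1r_2r_3=1$, this is equivalent to $r_1r_2+r_2r_3+r_3r_1\ge3$, which is the AM–GM inequality.

Suppose $F=\sum_kq_k^2$. Each $q_k$ is bilinear, since $F$ is homogeneous of degree 2 in each of $x$ and $y$. As $F(e_i,e_{i+1})=0$, each $q_k$ has the form $\sum_i\alpha_ix_iy_i+\sum_i\beta_ix_{i+1}y_i$. Also $F(x,x)=0$ for all $x\in\{\pm1\}^3$, which forces every $\beta_i=0$. This contradicts $F(e_2,e_1)=1$. ∎

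### 2.4 Semialgebraic Sets

We use two standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **Choice.** The projection $S$ of a semialgebraic set $S'\subseteq\mathbb R^a\times\mathbb R^b$ to $\mathbb R^a$ is semialgebraic, and some semialgebraic map $S\to\mathbb R^b$ has its graph inside $S'$.
- **Piecewise analyticity.** The domain of a semialgebraic map has a finite partition into semialgebraic real-analytic submanifolds, on each of which the map is analytic.

An *exponential polynomial* is a real linear combination of functions $t^k\lambda^t$ with $k\in\mathbb N$ and $\lambda>0$. These functions form a ring, and each has constant sign for large $t$. Hence a curve with such coordinates eventually stays inside, or eventually stays outside, any given semialgebraic set.

## 3 Undecidability of Quantum Realization

**Theorem 3.1.** *There is an alphabet $\Sigma$ for which it is undecidable whether the process of a given stationary positive model of dimension 12 is generated by an HQMM. For any fixed rational $\varepsilon\in(0,\tfrac12]$, this holds on a computable family of models in which:*

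1. *all maps except one are CP;*
2. *every next-symbol probability, after every history, lies in $\big[\tfrac{1-\varepsilon}{|\Sigma|},\tfrac{1+\varepsilon}{|\Sigma|}\big]$;*
3. *the processes with no HQMM have no CP representation either.*

We first prove the sum-of-squares test. We then describe the models and treat halting and non-halting runs separately.

### 3.1 A Sum-of-Squares Test

Fix a linear model $(z,M,\varphi)$ of a function $f$, and letters $a_1,\dots,a_s$, not necessarily distinct. Suppose we are given matrices $M_i(t)$ whose entries are exponential polynomials, with $M_i(k)=M_{a_i}^k$ for all $k\in\mathbb N$. For any words $u_0,\dots,u_s$, we call
$$(t_1,\dots,t_s)\;\longmapsto\;\varphi\big(M_{u_s}M_s(t_s)\cdots M_{u_1}M_1(t_1)M_{u_0}z\big)$$
an *interpolant* of $f$. On $\mathbb N^s$ it equals $f(u_0a_1^{t_1}u_1\cdots a_s^{t_s}u_s)$.

**Lemma 3.2.** *Suppose $f$ has a CP representation. Then there are $\theta>0$ and a finite-dimensional space $\mathcal U$ of real-analytic functions on $(\theta,\infty)^s$ such that, on this domain, every interpolant is a finite sum of squares of elements of $\mathcal U$. Neither $\theta$ nor $\mathcal U$ depends on $u_0,\dots,u_s$.*

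*Proof.* Let $(\rho,\Psi,\Omega)$ be a CP representation of dimension $D$, and let
$$R=\operatorname{span}_{\mathbb R}\{(M_wz,\Psi_w\rho):w\in\Sigma^*\}.$$
Every $(z',\rho')\in R$ satisfies $\varphi(z')=\operatorname{tr}(\Omega\rho')$.

Say that a CP map $\Psi$ *covers* a matrix $M$ if $(Mz',\Psi\rho')\in R$ whenever $(z',\rho')\in R$. The covered matrices are essentially the cone of maps of Monras and Winter (2016). Covering is preserved by composition, and $\Psi_w$ covers $M_w$. If $\Psi$ covers $M$, then $\varphi(Mz)=\operatorname{tr}(\Omega\Psi\rho)$.

Consider the tuples $(M,K_1,\dots,K_{D^2})$ such that the map with Kraus operators $K_j$ covers $M$. They are defined by polynomial equations in the real and imaginary parts of the entries. So the set $S$ of covered matrices is semialgebraic, and a semialgebraic map $\kappa$ assigns to each $M\in S$ the Kraus operators of a cover. Partition $S$ into finitely many semialgebraic analytic submanifolds on which $\kappa$ is analytic.

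For each $i$, we have $M_i(k)\in S$ for all $k\in\mathbb N$. Some piece of the partition therefore contains $M_i(k)$ for infinitely many $k$. By Section 2.4, it contains $M_i(t)$ for all large real $t$. Hence there is a $\theta$ such that, for every $i$, the Kraus operators $(K^i_j(t))_j=\kappa(M_i(t))$ are defined and analytic on $(\theta,\infty)$.

Composing covers, we see that on $(\theta,\infty)^s$ an interpolant is a finite sum of squared Frobenius norms of matrices
$$\Omega^{1/2}\,C_s\,K^s_{j_s}(t_s)\cdots C_1\,K^1_{j_1}(t_1)\,C_0\,\rho^{1/2},$$
where $C_i$ ranges over the Kraus operators of $\Psi_{u_i}$. Each entry of such a matrix is a complex linear combination of products $\prod_ik_i(t_i)$, where $k_i$ is an entry of some $K^i_j$. Let $\mathcal U$ be the span of the real and imaginary parts of these finitely many products. ∎

**Example 3.3.** Let $f(w)=n(2n-1)$, where $n$ is the number of $a$'s in $w$ minus the number of $b$'s. This function is nonnegative and has a linear model with state $(1,n,n^2)$. Its interpolant for $a^{t_1}b^{t_2}$ is negative whenever $t_1-t_2=\frac14$. So $f$ has no CP representation.

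The interpolants of our positive models will be nonnegative, so we need a finer consequence of Lemma 3.2.

**Proposition 3.4.** *Suppose $f$ has a CP representation, and let $\theta$ be as in Lemma 3.2. Let $t^*\in(\theta,\infty)^s$, let $L:\mathbb R^r\to\mathbb R^s$ be linear, and let $G$ be a polynomial on $\mathbb R^r$. Suppose there are interpolants $f_n$ and positive numbers $c_n,h_n$, with $h_n\to0$, such that*
$$c_nf_n(t^*+h_nL\xi)\to G(\xi)\qquad\text{for every }\xi\in\mathbb R^r.$$
*Then $G$ is a sum of squares of polynomials.*

*Proof.* Let $\mathcal V$ be the space of functions $\xi\mapsto g(t^*+L\xi)$, for $g\in\mathcal U$, on a small ball around 0. If $\mathcal V=0$ then $G=0$, so assume otherwise.

Let $\mathcal V_k$ consist of the functions in $\mathcal V$ that vanish to order at least $k$ at 0. By analyticity and finite dimension, $\mathcal V_k=0$ for large $k$. Lift a basis of each quotient $\mathcal V_k/\mathcal V_{k+1}$. This gives a basis $g_1,\dots,g_N$ of $\mathcal V$ whose lowest-order homogeneous parts $q_1,\dots,q_N$ are linearly independent (cf. de Boor and Ron, 1990). Put
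$$\mathbf g_n(\xi)=\big(h_n^{-\deg q_i}\,g_i(h_n\xi)\big)_{i\le N}.$$
For each $\xi$, this is defined for large $n$ and converges to $\mathbf q(\xi)=(q_i(\xi))_{i\le N}$. By Lemma 3.2, there are real PSD matrices $H_n$ with
$$c_nf_n(t^*+h_nL\xi)=\mathbf g_n(\xi)^\top H_n\,\mathbf g_n(\xi).$$

Choose points $\xi_1,\dots,\xi_N$ such that the vectors $\mathbf q(\xi_j)$ form a basis of $\mathbb R^N$. The matrix $W_n$ with columns $\mathbf g_n(\xi_j)$ converges to an invertible matrix. The PSD matrices $W_n^\top H_nW_n$ are bounded, because their diagonal entries converge to $G(\xi_j)$. So $H_n$ is bounded, and a subsequence converges to some $H\succeq0$. Then $G=\mathbf q^\top H\mathbf q$, which is a sum of squares. ∎

### 3.2 Encoding a Counter Machine

We use a variant of the iterations of Conway (1972).

**Lemma 3.5.** *There are integers $p\ge1$ and $\alpha_i,\beta_i$ $(0\le i<p)$, and a computable sequence of positive integers, called inputs, with the following properties. Define $T:\mathbb N\to\mathbb N\cup\{-1\}$ by $T(p\ell+i)=\alpha_i\ell+\beta_i$. The orbit of each input either reaches $-1$ or is unbounded, and it is undecidable which.*

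*Proof.* Fix a two-counter machine with states $0,\dots,Q-1$ for which halting from a given configuration is undecidable (Minsky, 1967). Encode the configuration $(q,c_1,c_2)$ at time $t$ as $m=Qn+q$, where $n=2^{c_1}3^{c_2}5^t$. The inputs are the encodings at time 0.

Let $p=6Q$ and write $m=p\ell+i$. Then $n=6\ell+j$ and $i=Qj+q$ with $0\le j<6$. So $i$ determines the state and both zero tests.

If $q$ is halting, put $T(m)=-1$. Otherwise the next encoding is $Q\lambda(6\ell+j)+q'$, where $q'$ and $\lambda\in\{5,10,15,\frac52,\frac53\}$ depend only on $i$. The value $\frac52$ occurs only if $2\mid j$, and $\frac53$ only if $3\mid j$, so the coefficients are integers. Since $\lambda\ge\frac53$, a non-halting run has unbounded encodings. ∎

**Alphabet.** Let $\Sigma=\{a_0,a_1,a_2,a_3,b_0,\dots,b_{p-1},c,\#\}$ and $\mu=1/|\Sigma|$. A block of $\ell$ letters $a_j$ followed by the marker $b_i$ claims that the current orbit value is $p\ell+i$. The letter $c$ applies the Choi map, and $\#$ resets the model.

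**Registers.** The first register is a vector $v=(o,m,k_0,k_1,k_2,k_3)$. Here $o$ is normally 1, $m$ is the expected orbit value, and $k_j$ counts the letters $a_j$ in the current block. Write $\ell=\sum_jk_j$. In $\mathbb R^3$, let $\omega_j=e_j$ for $j=1,2,3$, and let $\omega_0=-(e_1+e_2+e_3)$. Define the following linear maps and forms.

- $A_j$ adds $o$ to $k_j$ and fixes the other coordinates.
- $L_iv=(o,\ \alpha_i\ell+\beta_io,\ 0,0,0,0)$.
- $Jv=\sum_jk_j\omega_j$.
- $g_i^\top v=p\ell+io-m$ and $g_c^\top v=\ell-m$. We call these the *error forms*.

The second register has dimension 4 and is updated by $N_j=\begin{pmatrix}I_3&0\\\omega_j^\top&1\end{pmatrix}$.

**Constants.** Let $\delta=1/(12p^2)$. Every error form $g$ and Hermitian $X$ satisfy
$$\delta\,|g^\top Xg|\le\|X\|/12.\tag{1}$$
Choose a rational $\gamma>0$ so small that, for all $i,j$ and all Hermitian $X,Y$,
$$\gamma\|A_jXA_j^\top\|,\ \ \gamma\|L_iXL_i^\top\|,\ \ \gamma\|\Phi(JXJ^\top)\|\le\tfrac{\delta}{27}\|X\|,\qquad\gamma\|N_jYN_j^\top\|\le\tfrac{\delta}{27}\|Y\|.\tag{2}$$
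Let $s_0=1+\varepsilon$, $s_1=1-\varepsilon$ and $s_2=s_3=1$.

**States.** A state is a block-diagonal matrix $B\oplus E\oplus X\oplus Y$ with blocks of sizes $1,1,6,4$. The block $B$ collects discarded mass. The block $E$ is an *alarm*, fed by false claims, and it is the only block that emits symbols non-uniformly.

We use coordinates $(\tau,E,X,Y)$ with $\tau=B+\operatorname{tr}X+\operatorname{tr}Y$, so the trace is $\tau+E$. Let $e_B=(1,0,0,0)$ and $e_E=(0,1,0,0)$. For an input $m_0$, let $v_0=(1,m_0,0,0,0,0)$ and
$$\rho_0=(1,\ 0,\ v_0v_0^\top/\|v_0\|^2,\ 0).$$
This is a density matrix.

**Maps.** The images of $(\tau,E,X,Y)$ are
$$\begin{aligned}
\Lambda_{a_j}&:\ \mu\,(\tau,\ s_jE,\ \gamma A_jXA_j^\top,\ \gamma N_jYN_j^\top),\\
\Lambda_{b_i}&:\ \mu\,(\tau-e,\ E+e,\ \gamma L_iXL_i^\top,\ 0),&&e=\delta\,g_i^\top Xg_i+Y_{44},\\
\Lambda_{c}&:\ \mu\,(\tau+E,\ 0,\ 0,\ Z\oplus0),&&Z=\gamma\,\Phi(JXJ^\top)+\tfrac13\big(E+\delta\,g_c^\top Xg_c\big)I_3,\\
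\Lambda_{\#}&:\ \mu\,(\tau+E)\,\rho_0 .
\end{aligned}$$
Let $\Lambda_\circ=\sum_{\sigma\ne\#}\Lambda_\sigma$ and $\pi=\mu\sum_{n\ge0}\Lambda_\circ^n\rho_0$.

**Lemma 3.6.** *The pair $(\pi,\Lambda)$ is a rational stationary positive model, computable from $m_0$. It satisfies conditions 1 and 2 of Theorem 3.1.*

*Proof.* The new blocks $E,X,Y$ are CP functions of the old blocks, except for the term containing $\Phi$, which is positive. After division by $\mu$, the new block $B$ is
$$\begin{aligned}
a_j&:\ B+(\operatorname{tr}X-\gamma\operatorname{tr}A_jXA_j^\top)+(\operatorname{tr}Y-\gamma\operatorname{tr}N_jYN_j^\top),\\
b_i&:\ B+(\operatorname{tr}X-\delta\,g_i^\top Xg_i-\gamma\operatorname{tr}L_iXL_i^\top)+(\operatorname{tr}Y-Y_{44}),\\
c&:\ B+(\operatorname{tr}X-\delta\,g_c^\top Xg_c-\gamma\operatorname{tr}\Phi(JXJ^\top))+\operatorname{tr}Y.
\end{aligned}$$
For PSD blocks, $\|X\|\le6\operatorname{tr}X$ and $\|Y\|\le4\operatorname{tr}Y$. So by (1) and (2) these functionals are positive, and therefore CP. The map $\Lambda_\#$ is also CP.

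From a state of trace 1, the letters $a_0$ and $a_1$ have probabilities $\mu(1\pm\varepsilon E)$, and every other letter has probability $\mu$. This gives trace preservation and condition 2.

The positive map $\Lambda_\circ$ multiplies the trace by $1-\mu$. So $\pi=\mu(I-\Lambda_\circ)^{-1}\rho_0$ is a rational density matrix. Finally, $\Lambda_\circ\pi+\Lambda_\#\pi=\Lambda_\circ\pi+\mu\rho_0=\pi$. ∎

We write $P$ for the process of this model.

### 3.3 Halting Runs

**Lemma 3.7.** *If the orbit of $m_0$ reaches $-1$, then $P$ is generated by a stationary HQMM.*

*Proof.* We replace the blocks $B,E,X$ by finitely many classical states, using a polyhedral cone as in Heller (1965). The block $Y$ remains quantum. In Steps 1–3, a triple $(\tau,E,X)$ has $Y=0$ and $X$ real symmetric, not necessarily PSD. In these steps we omit the common factor $\mu$.

*Step 1: two polyhedral cones.* Let
$$C=\{v:\ o,k_0,\dots,k_3\ge0,\ \ \ell\ge2(o+|m|)\}.$$
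This cone describes blocks that are already too long. It is polyhedral and invariant under each $A_j$. For $v\in C$ and any error form $g$, we have $g^\top v\ge\ell/2\ge\|v\|/3$.

Let $C^{(2)}$ be the cone generated by the matrices $uv^\top+vu^\top$ with $u,v\in C$. It is finitely generated and invariant under $X\mapsto A_jXA_j^\top$. Moreover,
$$g^\top Xg\ge\|X\|/9\qquad\text{for all }X\in C^{(2)}\text{ and all error forms }g.\tag{3}$$
Define the polyhedral cones
$$\mathcal D=\{\tau\ge\|X\|,\ E\ge\|X\|\},\qquad\mathcal O=\{\tau\ge\|X\|,\ E\ge0,\ X\in C^{(2)}\}.$$
Their nonzero elements have positive trace, and $e_B,e_E\in\mathcal D$.

*Step 2: invariance.* By (1) and (2), the letters $a_j$ and $b_i$ preserve the inequality $\tau\ge\|X\|$. They also preserve $E\ge\|X\|$, because the new $E$ is at least $\|X\|/2$ and the new $X$ has norm at most $\delta\|X\|/27$. So they preserve $\mathcal D$.

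Each $a_j$ preserves $\mathcal O$. Each $b_i$ maps $\mathcal O$ into $\mathcal D$, since by (3) the new $E$ is at least $\delta\|X\|/9$.

Now apply $c$ to an element of $\mathcal D\cup\mathcal O$. By (1) or (3), we have $E+\delta\,g_c^\top Xg_c\ge\delta\|X\|/9$, so $Z\succeq0$ by (2). The new block $B$ is
$$\tau-\delta\,g_c^\top Xg_c-\gamma\operatorname{tr}\Phi(JXJ^\top)\ge0.$$
The image is therefore a nonnegative multiple of $e_B$ plus a PSD matrix supported on the block $Y$.

*Step 3: finitely many exceptions.* Call a word $w$ over the letters $a_j,b_i$ *exceptional* if $\Lambda_w\rho_0\notin\mathcal D\cup\mathcal O$. By Step 2, prefixes of exceptional words are exceptional. We claim that there are finitely many exceptional words. By König's lemma, it suffices to show that every infinite word over these letters has a prefix that is not exceptional.

Along any such word, $\tau\ge\|X\|$ and $E\ge0$, and $X$ is a positive multiple of $vv^\top$ for a register value $v$ with $o=1$ and all $k_j\ge0$.

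If the word has finitely many markers, its last block is infinite. Then $v$ eventually enters $C$, and the state enters $\mathcal O$.

Suppose instead that it has infinitely many markers. As long as each marker $b_i$ is read with $g_i^\top v=0$, the coordinate $m$ follows the orbit of $m_0$. This cannot continue once $m=-1$. So some marker is read with $g_i^\top v\ne0$, after which $E>0$. Each later letter multiplies $E$ by at least $\frac12$ and $\|X\|$ by at most $\frac1{27}$. The state therefore enters $\mathcal D$. This proves the claim.

*Step 4: the HQMM.* Let $\mathcal K$ be the cone generated by $\mathcal D$, $\mathcal O$ and the states $\Lambda_w\rho_0$ for exceptional $w$. It contains $\rho_0,e_B,e_E$, and it has finitely many generators $z_1,\dots,z_N$ of trace 1. It is invariant under all letters except $c$.

The letter $c$ maps each generator to a nonnegative multiple of $e_B$ plus a PSD block $Y$. This follows from Step 2 and, for the exceptional states, from positivity of $\Lambda_c$.

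Take $N$ blocks of size 1 and one block of size 4. Define the trace-preserving map
$$\Pi(r_1\oplus\dots\oplus r_N\oplus Y)=\sum_nr_nz_n+(\operatorname{tr}Y,0,0,Y).$$
Each $\Lambda_\sigma z_n$ has a PSD preimage under $\Pi$. Let $\Psi_\sigma$ send the $n$-th classical state to such a preimage.

Fix PSD preimages $\hat e_B,\hat e_E,\hat\rho_0$ of $e_B,e_E,\rho_0$. On the last block, put
$$\begin{aligned}
\Psi_{a_j}Y&=\mu\big[(\operatorname{tr}Y-\gamma\operatorname{tr}N_jYN_j^\top)\,\hat e_B+\gamma N_jYN_j^\top\big],&\Psi_cY&=\mu(\operatorname{tr}Y)\,\hat e_B,\\
\Psi_{b_i}Y&=\mu\big[(\operatorname{tr}Y-Y_{44})\,\hat e_B+Y_{44}\,\hat e_E\big],&\Psi_\#Y&=\mu(\operatorname{tr}Y)\,\hat\rho_0 .
\end{aligned}$$
For $\#$, choose the preimage $\mu\hat\rho_0$ on the classical states as well.

All these maps are CP, and $\Pi\Psi_\sigma=\Lambda_\sigma\Pi$. The density matrix $\hat\pi=\mu\sum_n(\sum_{\sigma\ne\#}\Psi_\sigma)^n\hat\rho_0$ is stationary and satisfies $\Pi\hat\pi=\pi$. Lemma 2.2 completes the proof. ∎

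### 3.4 Non-Halting Runs

**Lemma 3.8.** *If the orbit of $m_0$ is unbounded, then $P$ has no CP representation.*

*Proof.* View $(\pi,\Lambda,\operatorname{tr})$ as a linear model on block-diagonal matrices. For real $t$, put $A_j^t=I+t(A_j-I)$ and $N_j^t=I+t(N_j-I)$. The maps
$$(\tau,E,X,Y)\mapsto\mu^t\big(\tau,\ s_j^tE,\ \gamma^tA_j^tX(A_j^t)^\top,\ \gamma^tN_j^tY(N_j^t)^\top\big)$$
have exponential-polynomial entries and equal $\Lambda_{a_j}^t$ for $t\in\mathbb N$.

Suppose $P$ has a CP representation. Apply Lemma 3.2 to the eight letters $a_0,\dots,a_3,a_0,\dots,a_3$ to obtain $\theta$. Choose an orbit value $m>4\theta$.

Let $u$ be $\#$ followed by the correct blocks $a_0^\ell b_i$ for the orbit values preceding $m$. The error form vanishes at each marker of $u$. So $\Lambda_u\pi$ is a positive multiple of $(1,0,\zeta vv^\top,0)$, where $v=(1,m,0,0,0,0)$ and $\zeta>0$. Let $f_n$ be the interpolant of
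$$u\;\,a_0^{t_0}a_1^{t_1}a_2^{t_2}a_3^{t_3}\;c\;\,a_0^{t'_0}a_1^{t'_1}a_2^{t'_2}a_3^{t'_3}\;b_0\;a_0^n .$$

Restrict it to the affine space $\sum_jt_j=\sum_jt'_j=m$. The vectors $x=\sum_jt_j\omega_j$ and $y=\sum_jt'_j\omega_j$ are affine coordinates on this space. Their origin is the point $t^*$ whose eight entries all equal $m/4>\theta$.

We follow the state, omitting positive factors that do not depend on $(x,y)$.

- Before $c$, the register is $(1,m,t_0,\dots,t_3)$. Its error form $g_c$ vanishes and its image under $J$ is $x$.
- After $c$, we have $Z=\zeta\gamma^{m+1}\Phi(xx^\top)$.
- After the next four powers, $Y_{44}=\gamma^my^\top Zy=\zeta'F(x,y)$, where $\zeta'=\zeta\gamma^{2m+1}$.
- After $b_0$, the state is $(1-\zeta'F,\ \zeta'F,\ 0,\ 0)$.

Therefore, for constants $C_n>0$,
$$f_n(x,y)=C_n\big(1+\lambda_nF(x,y)\big),\qquad\lambda_n=\zeta'\big((1+\varepsilon)^n-1\big).$$
Since $F$ is homogeneous of degree 4,
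$$\frac{n^4}{C_n\lambda_n}\,f_n\Big(\frac xn,\frac yn\Big)=F(x,y)+\frac{n^4}{\lambda_n}\;\longrightarrow\;F(x,y).$$
By Proposition 3.4, $F$ is a sum of squares of polynomials. This contradicts Lemma 2.3. ∎

*Proof of Theorem 3.1.* By Lemmas 3.7 and 3.8, $P$ has an HQMM if the orbit of $m_0$ reaches $-1$, and no CP representation otherwise. The theorem follows from Lemmas 3.5 and 3.6. ∎

**Corollary 3.9.** *No computable function of the input model bounds the least dimension of an equivalent HQMM on all realizable instances of Theorem 3.1.*

*Proof.* Two linear models of dimensions $r$ and $r'$ agree on all words if they agree on words shorter than $r+r'$ (Schützenberger, 1961). So the existence of an equivalent HQMM of a given dimension is an existential sentence over the reals, which is decidable (Tarski, 1951). A computable bound would then decide realizability. ∎

### 3.5 Relationship to Previous Criteria

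The argument of Fanizza et al. (2024) excludes an HQMM by showing that the minimal linear model has no invariant semidefinite representable cone. It cannot apply to a positive model. The minimal linear model is obtained by restricting to an invariant subspace and taking a quotient. Under these operations, the PSD cone becomes an invariant semidefinite representable cone that contains the initial vector and on which the output functional is nonnegative. The same holds for the adjoint model. Lemma 3.8 therefore shows that this necessary condition is not sufficient.

Criteria for classical realizability do not distinguish our instances either.

**Proposition 3.10.** *None of the processes $P$ is generated by an HMM.*

*Proof.* After $\#c$, the matrix $Z$ is a positive multiple of $I_3$. So the sequence
$$n\mapsto\mu^{-n}P\big(\#c\,a_0^k\,(a_1a_2a_3)^l\,b_0\,a_0^n\big)$$
is bounded iff $k=l$. In an HMM, for fixed $l$, boundedness depends only on the set of hidden states with positive weight after $\#c\,a_0^k$. These sets would have to be distinct for all $k$, which is impossible. ∎

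## 4 Realizable Fragments of Positive Models

We next give two restrictions under which a realization always exists and has bounded size. The first is on the dimension, and it is tight.

**Theorem 4.1.** *Every positive model of dimension 2 has an equivalent HQMM of dimension 4. There is a rational stationary positive model of dimension 3 whose process has no CP representation.*

*Proof.* Let $\mathsf T$ denote transposition. By Størmer (1963), every positive map on $2\times2$ matrices has the form $\Gamma+\mathsf T\Delta$ with $\Gamma,\Delta$ CP. Write $\Lambda_\sigma=\Gamma_\sigma+\mathsf T\Delta_\sigma$, and put
$$\Psi_\sigma(X\oplus Y)=(\Gamma_\sigma X+\mathsf T\Delta_\sigma\mathsf TY)\oplus(\Delta_\sigma X+\mathsf T\Gamma_\sigma\mathsf TY).$$
These maps are CP, because conjugating by $\mathsf T$ replaces each Kraus operator by its complex conjugate. Apply Lemma 2.2 with $\Pi(X\oplus Y)=X+\mathsf TY$ and $\hat\rho=\rho\oplus0$.

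For dimension 3, let $U_j=I+e_je_1^\top$ and $V_j=U_j^\top$ for $j=2,3$. Let $S=\operatorname{diag}(\frac12,1,1)$ and $R=e_1e_1^\top$. Use the following letters.

- Each $K\in\{U_j^{\pm1},V_j^{\pm1},S,R\}$ is a letter, acting by $X\mapsto\gamma KXK^\top$.
- The letter $c$ acts by $\gamma\Phi$.
- The letter $\#$ acts by $X\mapsto(\operatorname{tr}X-\operatorname{tr}\Lambda_\circ X)R$, where $\Lambda_\circ$ is the sum of the other maps.

Here $\gamma>0$ is rational and so small that $\operatorname{tr}\Lambda_\circ X\le\frac12\operatorname{tr}X$ for PSD $X$. Normalizing $(I-\Lambda_\circ)^{-1}R$ gives a rational stationary state.

Suppose the process has a CP representation. Interpolate the letters $U_2,U_3,V_2,V_3$ using $U_j^t=I+te_je_1^\top$ and its transpose. Take an integer $q$ greater than the threshold $\theta$ of Lemma 3.2. The interpolant of
$$\#\;U_2^{-q}U_3^{-q}\,U_2^{t_1}U_3^{t_2}\;S^n\,c\,S^n\;V_2^{-q}V_3^{-q}\,V_2^{t_3}V_3^{t_4}\;R$$
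is a positive constant times
$$\gamma^{t_1+\dots+t_4}\,F\big((2^{-n},\,t_1-q,\,t_2-q),\ (2^{-n},\,t_3-q,\,t_4-q)\big).$$
Put $t_i=q+2^{-n}\xi_i$ and rescale. By Proposition 3.4, $F((1,\xi_1,\xi_2),(1,\xi_3,\xi_4))$ is a sum of squares of polynomials.

Leading terms of squares cannot cancel, so each of these polynomials has degree at most 1 in $(\xi_1,\xi_2)$ and at most 1 in $(\xi_3,\xi_4)$. Homogenizing in each pair writes $F$ as a sum of squares, contradicting Lemma 2.3. ∎

The second restriction is noise on the memory. For $0<\eta\le1$, let $\mathcal N_\eta X=(1-\eta)X+\eta(\operatorname{tr}X)I/d$. A standard covering argument gives the following bound.

**Proposition 4.2.** *If $(\rho,\Lambda)$ is a positive model of dimension $d$, then the model with maps $\mathcal N_\eta\Lambda_\sigma$ has an equivalent HMM with at most $1+(9d/\eta)^d$ states.*

*Proof.* Take a Euclidean $\sqrt{\eta/d}$-net of the unit sphere of $\mathbb C^d$ with at most $(9d/\eta)^d$ points. We claim that for every density matrix $X$, the matrix $\mathcal N_\eta X$ is a convex combination of the projectors $\psi\psi^\dagger$ onto net points.

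Otherwise, some Hermitian $H$ satisfies $\operatorname{tr}(H\mathcal N_\eta X)<\psi^\dagger H\psi$ for every net point $\psi$. After adding a multiple of $I$, the least eigenvalue of $H$ is 0. Let $\lambda$ be its largest eigenvalue. The left side is at least $\eta\lambda/d$. For a net point within $\sqrt{\eta/d}$ of a unit null vector of $H$, the right side is at most $\eta\lambda/d$. This contradiction proves the claim.

Every $\mathcal N_\eta\Lambda_\sigma$ therefore preserves the cone generated by $\rho$ and these projectors. Apply Lemma 2.2 with one classical state per generator. ∎

The dependence on $\eta$ cannot be removed, even for quantum realizations with $d=3$. The HQMMs of a fixed dimension form a compact set. So a bound independent of $\eta$ would, as $\eta\to0$, give an HQMM for the second model in Theorem 4.1.

## 5 Implications for Learning

First, the size of the alphabet is not the source of undecidability.

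**Corollary 5.1.** *Quantum realizability is undecidable for stationary positive models of a fixed dimension over $\{0,1\}$.*

*Proof.* Number the letters $\sigma_0,\sigma_1,\dots$ and encode $\sigma_k$ as $0^k1$. Add a classical register holding the pending part of a codeword. When the register is empty, the model applies $\Lambda_{\sigma_k}$, emits the first bit of $0^k1$, and stores the rest. Otherwise it emits and removes the first pending bit.

Up to normalization, a stationary state has block $\pi$ at the empty register and block $\sum_{k>j}\Lambda_{\sigma_k}\pi$ at $0^j1$. Call the resulting process $P'$.

In the halting case, the same construction applied to the HQMM of Lemma 3.7 generates $P'$. Conversely, $P'(1\cdot\mathrm{code}(w))$ is a fixed positive multiple of $P(w)$. So a CP representation of $P'$ gives one of $P$. ∎

The real block-diagonal matrices in Section 3.2 form an invariant space of dimension $1+1+21+10=33$. Our processes thus have rational linear models of dimension 33. Knowing such a model exactly does not suffice for proper learning.

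**Corollary 5.2.** *No always-halting algorithm, given a rational linear model of dimension 33 of a stationary process, outputs an equivalent HQMM whenever one exists.*

*Proof.* The dimension of its output would be a computable bound, contradicting Corollary 3.9. ∎

The same obstruction applies to tensor networks. A linear model is a uniform matrix product state with boundary vectors, and a CP representation is a uniform locally purified state (Glasser et al., 2019; Adhikary et al., 2021). By condition 3 of Theorem 3.1, it is undecidable whether a strictly positive network of the first kind can be rewritten as one of the second kind, valid for all lengths.

## 6 Discussion

We have shown that the completely positive realization problem is undecidable. The cause is neither negative probabilities nor a complicated state space: our inputs are valid processes whose states are $12\times12$ density matrices. The difficulty lies in the gap between positive and completely positive maps, which extra memory always closes in dimension 2 but not in dimension 3.

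Two questions remain. We do not know whether realizability of positive models is decidable in dimensions 3 through 11. Our results also concern exact realization only. It would be useful to know which linear models can be matched by an HQMM up to a small error in every next-symbol probability, uniformly over all histories.

## References

- Adhikary, S., Srinivasan, S., Gordon, G., and Boots, B. Expressiveness and learning of hidden quantum Markov models. *AISTATS*, 2020.
- Adhikary, S., Srinivasan, S., Miller, J., Rabusseau, G., and Boots, B. Quantum tensor networks, stochastic processes, and weighted automata. *AISTATS*, 2021.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Choi, M.-D. Positive semidefinite biquadratic forms. *Linear Algebra Appl.* 12, 1975.
- Choi, M.-D. and Lam, T.-Y. Extremal positive semidefinite forms. *Math. Ann.* 231, 1977.
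- Conway, J. H. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.
- de Boor, C. and Ron, A. On multivariate polynomial interpolation. *Constr. Approx.* 6, 1990.
- De las Cuevas, G., Cubitt, T. S., Cirac, J. I., Wolf, M. M., and Pérez-García, D. Fundamental limitations in the purifications of tensor networks. *J. Math. Phys.* 57, 2016.
- Denis, F. and Esposito, Y. Learning classes of probabilistic automata. *COLT*, 2004.
- Fanizza, M., Lumbreras, J., and Winter, A. Quantum theory in finite dimension cannot explain every general process with finite memory. *Commun. Math. Phys.* 405, 2024. arXiv:2209.11225.
- Fawzi, H. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Commun. Math. Phys.* 386, 2021.
- Glasser, I., Sweke, R., Pancotti, N., Eisert, J., and Cirac, J. I. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
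- Heller, A. On stochastic processes derived from Markov chains. *Ann. Math. Statist.* 36, 1965.
- Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78, 2012.
- Huang, Q., Ge, R., Kakade, S., and Dahleh, M. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.* 64, 2016.
- Jaeger, H. Observable operator models for discrete stochastic time series. *Neural Computation* 12, 2000.
- Minsky, M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- Monras, A., Beige, A., and Wiesner, K. Hidden quantum Markov models and non-adaptive read-out of many-body states. *Appl. Math. Comput. Sci.* 3, 2011.
- Monras, A. and Winter, A. Quantum learning of classical stochastic processes: the completely positive realization problem. *J. Math. Phys.* 57, 2016.
- Scheiderer, C. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018.
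- Schützenberger, M.-P. On the definition of a family of automata. *Information and Control* 4, 1961.
- Soittola, M. Positive rational sequences. *Theoret. Comput. Sci.* 2, 1976.
- Srinivasan, S., Gordon, G., and Boots, B. Learning hidden quantum Markov models. *AISTATS*, 2018.
- Størmer, E. Positive linear maps of operator algebras. *Acta Math.* 110, 1963.
- Tarski, A. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. Length generalization bounds for transformers. *ICML*, 2026.
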